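\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\PSL}{PSL}
\DeclareMathOperator{\GL}{GL}

\title{There are good codes on all nonabelian finite simple groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Toric codes over $\F_q$ are ideals in the group algebra of a split torus, and Bell, Monahan, Satriano, Situ, and Xie proved that for fixed $q$ no infinite family of them is good. We show that simple groups behave in the opposite way. Using the classification, we prove that the group algebra of every nonabelian finite simple group, over every finite field, has a left ideal of rate at least $1/10$ whose relative distance is at least an absolute positive constant. Good families of every rate below $1$ exist on alternating groups, on simple groups of Lie type of growing rank, and, for fixed $q$, on the $\F_q$-points of split simply connected semisimple groups. Finally, let $p$ be the characteristic of $\F_q$ and let $\Gamma$ be a finite group with no element of order $p^2$. Then the powers $\Gamma^n$ carry a good family over $\F_q$ exactly when $[\Gamma,\Gamma]$ is not a $p$-group.
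\end{abstract}

\maketitle

\section{Introduction}

It is an old problem to decide how much symmetry a good error-correcting code can have. Assmus, Mattson, and Turyn \cite{AMT} asked in 1965 whether there are good cyclic codes, and Berman \cite{Berman} soon obtained negative results for lengths composed of a fixed set of primes. The problem reappeared in algebraic geometry with Hansen's toric codes \cite{Hansen}. These are spanned by the monomials of a lattice polytope, viewed as functions on the torus $(\F_q^\times)^n$. Soprunov and Soprunova \cite{SS} asked for a good family with $q$ fixed and $n\to\infty$. Dolorfino, Horch, Jabbusch, and Martinez \cite{DHJM} conjectured that there is none. Bell, Monahan, Satriano, Situ, and Xie \cite{BMSSX} proved this by finding large cubes in dense sets of monomials.

A toric code is a translation-invariant space of functions on the rational points of an algebraic group. One can therefore ask whether the failure comes from having such a large symmetry group over a fixed field, or whether it is special to tori. We use the following terminology.

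\begin{definition}
Let $G$ be a finite group, and identify $\F_qG$ with the space of functions $G\to\F_q$. A \emph{$G$-code} over $\F_q$ is a left ideal $C\subseteq\F_qG$. The \emph{weight} of $f\in\F_qG$ is $\wt(f):=|\supp f|/|G|$. The \emph{rate} and \emph{relative minimum distance} of $C$ are
\[
R(C):=\frac{\dim C}{|G|},\qquad d(C):=\min_{0\neq f\in C}\wt(f),
\]
with $d(0):=1$. A sequence of $G_i$-codes $C_i$ is a \emph{good family} if $|G_i|\to\infty$ while $R(C_i)$ and $d(C_i)$ stay bounded away from $0$.
\end{definition}

Good families are known on some specially chosen groups. Bazzi and Mitter \cite{BM} found them on dihedral groups of suitable orders, and Borello and Willems \cite{BW} and Fan and Lin \cite{FL} extended their method to metacyclic groups and to other fields. Other examples come from Galois groups of towers of curves, as in the work of Stichtenoth \cite{Sti}; the modular curves of \cite{TVZ} lead to groups $\PSL_2$ and to suitable alphabets of square size. Kaufman and Lubotzky \cite{KL}, building on \cite{KW}, obtained good codes with checks of bounded weight from edge-transitive Ramanujan graphs; see also \cite{dVP}. Our main result treats all nonabelian simple groups and all alphabets at once.

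\begin{theorem}\label{thm:simple}
There is an absolute constant $\delta>0$ with the following property. For every nonabelian finite simple group $G$ and every prime power $q$, there is a $G$-code $C$ over $\F_q$ with $R(C)\geq 1/10$ and $d(C)\geq\delta$.
\end{theorem}

For the remaining simple groups, those of prime order, the question is a case of the problem on cyclic codes, which we do not address. For alternating groups and in large rank we obtain every rate. Here the rank of a group of Lie type is that of the ambient algebraic group.

\begin{theorem}\label{thm:large-rank}
For every $R<1$ there are $\delta>0$ and integers $\ell_0,w_0$ with the following property. Let $G$ be an alternating group, a symmetric group, or a finite quasisimple group of Lie type of rank at least $\ell_0$. Then for every prime power $q$ there is a $G$-code $C$ over $\F_q$ with $R(C)\geq R$ and $d(C)\geq\delta$. It is defined by linear equations involving at most $w_0$ coordinates each.
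\end{theorem}

We now return to the setting of \cite{SS,BMSSX}, in which $q$ is fixed and the dimension grows. There are no good families on split tori, but good codes exist on all split simply connected semisimple groups, however many simple factors they have.

\begin{theorem}\label{thm:semisimple}
Fix $q$ and $R<1$. There is $\delta>0$ such that, for every split simply connected semisimple algebraic group $\mathbf G$ over $\F_q$, there is a $\mathbf G(\F_q)$-code $C$ over $\F_q$ with $R(C)\geq R$ and $d(C)\geq\delta$.
\end{theorem}

Our last theorem locates the boundary between the two behaviours for direct powers. The case $\Gamma=\F_q^\times$ of part (a) contains the nonexistence of good families of toric codes. Throughout the paper, $p$ is the characteristic of $\F_q$ and logarithms have base $2$. We write $\log^*n$ for the number of times that $\log$ must be applied to $n$ to reach a value at most $1$.

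\begin{theorem}\label{thm:powers}
Fix $q$, a nontrivial finite group $\Gamma$, and $R\in(0,1)$. Let $d_n$ be the largest relative minimum distance of a $\Gamma^n$-code over $\F_q$ of rate at least $R$.
\begin{enumerate}
\item[(a)] If $[\Gamma,\Gamma]$ is a $p$-group, then $d_n\leq n^{-c}$ for some $c>0$ and all large $n$.
\item[(b)] If $[\Gamma,\Gamma]$ is not a $p$-group, then $d_n\geq(\log^*n)^{-c\log^*n}$ for some $c>0$ and all large $n$.
\item[(c)] Suppose that $\Gamma$ has a nonabelian subgroup of order prime to $p$, or an element of order $p$ which normalizes but does not centralize a subgroup of order prime to $p$. Then $\inf_n d_n>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $\Gamma$ be a finite group with no element of order $p^2$. There is a good family over $\F_q$ on the groups $\Gamma^n$ if and only if $[\Gamma,\Gamma]$ is not a $p$-group.
\end{corollary}

\begin{proof}
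It is enough to show that $[\Gamma,\Gamma]$ is a $p$-group when the hypothesis of (c) fails. Let $\ell\neq p$ be prime and let $Q$ be an $\ell$-subgroup. Every element of $N_\Gamma(Q)$ of prime power order coprime to $\ell$ then centralizes $Q$. By Frobenius's theorem, $\Gamma$ has a normal $\ell$-complement. The intersection of these complements is a normal Sylow $p$-subgroup. It has a complement by the Schur--Zassenhaus theorem, and this complement is abelian by assumption.
\end{proof}

\begin{remark}
We do not know whether (b) can always be improved to $\inf_n d_n>0$. The group $\Z/3\rtimes\Z/4$ with $p=2$ is a case left open. We also do not reach rates close to $1$ in Theorem \ref{thm:simple}, and our constructions use random choices.
\end{remark}

The main difficulty is that $p$ may divide $|G|$ to a high power. The method of \cite{BM} works in the semisimple blocks of $\F_qG$, and these may be negligible or absent. We apply it only to suitable subgroups, and then add equations which force the support of a codeword to spread over the whole group. Section \ref{sec:spread} gives three ways of doing this. Section \ref{sec:count} constructs the codes on the subgroups, and Section \ref{sec:upper} proves the upper bound. The remaining statements are deduced in Section \ref{sec:proofs}.

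\section{Lower bounds for the distance from subgroups}\label{sec:spread}

We call $C$ an \emph{$(\epsilon,\delta)$-code} if $R(C)\geq1-\epsilon$ and $d(C)\geq\delta$. The whole group algebra is a $(0,1/|G|)$-code, so groups of bounded order can always be ignored.

Let $H\leq G$ and let $C$ be an $H$-code. The induced $G$-code $C^{\uparrow}:=\bigoplus_{gH\in G/H}gC$ has the same rate as $C$. Moreover,
\begin{equation}\label{eq:local}
\Pr_{h\in H}\,[\,xh\in\supp f\,]\geq d(C)\qquad\text{for all }f\in C^\uparrow\text{ and }x\in\supp f.
\end{equation}
For a probability distribution $\nu$ on $G$, put $\kappa(\nu):=|G|\sum_g\nu(g)^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\frac{|A|}{|G|}\geq\frac{\nu(x^{-1}A)^2}{\kappa(\nu)}\qquad\text{for all }A\subseteq G\text{ and }x\in G.
\end{equation}
Our first lemma is a form of Tanner's construction \cite{Tanner}.

\begin{lemma}\label{l:glue}
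Suppose each of $H_1,\dots,H_t\leq G$ has an $(\epsilon,\delta)$-code. Let $\nu$ be the distribution of $h_1\cdots h_t$ for independent uniform $h_j\in H_j$. Then $G$ has a $(t\epsilon,\delta^{2t}/\kappa(\nu))$-code. If $t=2$, then $\kappa(\nu)=|G|/|H_1H_2|$.
\end{lemma}

\begin{proof}
Intersect the $t$ induced codes. Let $A$ be the support of a nonzero word in the intersection, and let $x\in A$. Applying \eqref{eq:local} $t$ times gives $\nu(x^{-1}A)\geq\delta^t$, and we conclude by \eqref{eq:cs}. For $t=2$, the distribution $\nu$ is uniform on $H_1H_2$.
\end{proof}

This lemma needs codes of rate greater than $1/2$, which dihedral groups will not provide. The next result uses only one induced code. Its extra cost in rate does not depend on the number of steps needed to spread the support.

\begin{proposition}\label{prop:check}
Let $H$ and $K$ be subgroups of a nontrivial finite group $G$, and let $C$ be an $H$-code. Let $\theta$ be the maximum of $|\chi(g)|/\chi(1)$ over all $g\neq1$ and all nontrivial irreducible complex characters $\chi$ of $G$. Suppose the positive integer $m$ satisfies
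\[
\big(4\theta+4/|H|\big)^{m/2}\leq 1/|G|.
\]
Then there is a $G$-code $C'$ with
\[
R(C')\geq R(C)-\frac1{|K|}\qquad\text{and}\qquad d(C')\geq\frac{d(C)^{2m}}{2\,(2m|K|)^{3m}}.
\]
\end{proposition}

\begin{proof}
Given $g_1,\dots,g_{2m}\in G$, let $C'$ consist of the $f\in C^\uparrow$ such that
\begin{equation}\label{eq:check}
\sum_{k\in K}\sum_{j=1}^{2m}f(xkg_j)=0\qquad\text{for all }x\in G.
\end{equation}
This is a left ideal. The equation depends only on the coset $xK$, which gives the bound on the rate.

Consider sequences $\sigma=((k_s,j_s))_{s=1}^m$ with $k_s\in K$ and $1\leq j_s\leq2m$. Let $i_s$ be the least positive integer not among $i_1,j_1,\dots,i_{s-1},j_{s-1}$, so that $i_s\leq 2m$. Call $\sigma$ \emph{admissible} if $(k_s,j_s)\neq(1,i_s)$ for all $s$. There are at most $N:=(2m|K|)^m$ admissible sequences. For each of them, put
\[
u_s:=g_{i_s}^{-1}k_sg_{j_s},
\]
and let $\nu_\sigma$ be the distribution of $u_1h_1\cdots u_mh_m$ for independent uniform $h_s\in H$.

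Let $A$ be the support of a nonzero word of $C'$. For $y\in A$ and $i\leq 2m$, equation \eqref{eq:check} with $x=yg_i^{-1}$ has the nonzero term $f(y)$. It therefore has a second nonzero term, so $yg_i^{-1}kg_j\in A$ for some $(k,j)\neq(1,i)$. Using this and \eqref{eq:local} alternately, we find by induction on the number of steps that
\[
\sum_{\sigma\text{ admissible}}\nu_\sigma(y^{-1}A)\geq d(C)^m\qquad\text{for }y\in A.
\]
Some term is at least $d(C)^m/N$. By \eqref{eq:cs}, it now suffices to choose the $g_j$ so that $\sum_\sigma\kappa(\nu_\sigma)\leq2N$. We choose them independently and uniformly, and prove that $\E\,\kappa(\nu_\sigma)\leq2$ for each admissible $\sigma$.

The element $g_{i_s}$ does not occur in $u_1,\dots,u_{s-1}$. Conditionally on all the other $g_j$, the element $u_s$ is uniform on $G$ if $j_s\neq i_s$. Otherwise it is uniform on the conjugacy class of $k_s\neq1$. Hence the $u_s$ are independent. Take further independent uniform $h_s'\in H$, and define
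\[
y_0:=1,\qquad y_s:=(h_s')^{-1}u_s^{-1}y_{s-1}u_sh_s,\qquad \phi_s(y):=|G|\Pr[y_s=y].
\]
Then $\E\,\kappa(\nu_\sigma)=\phi_m(1)$. Also $\phi_s=ST_s\phi_{s-1}$, where $T_s$ averages a function over conjugation by $u_s$, and $S$ averages it over left and right translation by $H$.

We work in $L^2(G)$ for the uniform probability measure. Let $T$ be the orthogonal projection onto class functions. On each nontrivial isotypic component of the conjugation representation, $T_s$ is a scalar of modulus at most $\theta$, by Schur's lemma. Thus $\|T_s-T\|\leq\theta$.

Next let $\rho$ be a nontrivial irreducible unitary representation with character $\chi$, and let $\Pi$ be the orthogonal projection onto its $H$-fixed vectors. Then $S\chi(y)=\tr(\Pi\rho(y))$. By Schur orthogonality, these functions are orthogonal for distinct $\chi$, and
\[
\|S\chi\|^2=\frac{\tr\Pi}{\chi(1)}=\E_{h\in H}\frac{\chi(h)}{\chi(1)}\leq\theta+\frac1{|H|}.
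\]
So on the invariant subspace of functions of mean zero,
\[
\|ST_s\|\leq(\theta+1/|H|)^{1/2}+\theta\leq(4\theta+4/|H|)^{1/2}.
\]
Since $\|\phi_0-1\|\leq|G|^{1/2}$, we get $\|\phi_m-1\|\leq|G|^{-1/2}$. Hence $\phi_m(1)\leq2$.
\end{proof}

The third construction uses expanders. Call a list $z_1,\dots,z_D$ in a finite group $Z$ \emph{$\lambda$-expanding} if the operator $\phi\mapsto\frac1D\sum_j\phi(\,\cdot\,z_j)$ has norm at most $\lambda$ on functions of mean zero. We use two known facts, for $0<\lambda<1$.
\begin{enumerate}
\item[(E1)] Every finite group $Z$ has a $\lambda$-expanding list of length $O(\lambda^{-2}\log(2|Z|))$ \cite{AR,LR}.
\item[(E2)] The groups $A_n$ and $\SL_{3j}(\F_r)$ have $\lambda$-expanding lists of length bounded in terms of $\lambda$ alone.
\end{enumerate}
For (E2), it is enough to have generating sets of bounded size with a uniform spectral gap, since one can then take a power of the lazy random walk. For $A_n$ this is Kassabov's theorem \cite{Kas}. The groups $\SL_{3j}(\F_r)=\mathrm{EL}_3(M_j(\F_r))$ are quotients of $\mathrm{EL}_3(\Z\langle x,y\rangle)$, which has property (T) by \cite{EJ}.

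We apply the expander codes of Sipser and Spielman \cite{SiSp} to a Cayley graph. Codes of this kind with many orbits of coordinates are well known; see \cite{JMOPT}. To obtain a single orbit, we let the $D$ edges at a vertex carry $D$ isomorphic submodules of a group algebra.

\begin{proposition}\label{prop:expander}
Let $K$ and $Z$ be finite groups and let $0<\eta<1$. Suppose that $Z$ has an $(\eta^2/18)$-expanding list $z_1,\dots,z_D$. Suppose also that $\F_qK$ has a left ideal of codimension at most $\eta|K|$ isomorphic to $M^{\oplus D}$ for some module $M$. If $K$ has an $(\epsilon,\delta)$-code, then $K\times Z$ has an $(\epsilon+3\eta,\ \eta^2\delta/18)$-code.
\end{proposition}

\begin{proof}
The binary entropy of $\gamma$ is at most $2\sqrt\gamma$. Hence, for $\gamma\leq1/2$,
\begin{equation}\label{eq:ball}
\#\{v\in\F_q^N\mid v\text{ has at most }\gamma N\text{ nonzero entries}\}\leq q^{3\sqrt\gamma N}.
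\end{equation}
Put $\gamma=\eta^2/9$. Let $C_0\subseteq\F_q^D$ be a maximal subspace whose nonzero vectors have more than $\gamma D$ nonzero entries. The Hamming balls of radius $\gamma D$ around its points cover $\F_q^D$, so $\dim C_0\geq(1-\eta)D$. A nonzero element of $M\otimes C_0\subseteq M^{\oplus D}$ also has more than $\gamma D$ nonzero components.

View $\F_q[K\times Z]$ as the space of functions $Z\to\F_qK$. Let $C_1$ consist of the functions $f=(f_1,\dots,f_D)\colon Z\to M^{\oplus D}$ such that
\[
(f_j(z))_j\in M\otimes C_0\quad\text{and}\quad(f_j(zz_j))_j\in M\otimes C_0\qquad\text{for all }z\in Z.
\]
This is a left ideal of rate at least $1-3\eta$.

Let $0\neq f\in C_1$. Let $X$ and $Y$ be the sets of $z$ for which the first and the second tuple, respectively, is nonzero, and let $x,y$ be their densities in $Z$. Counting the nonzero values $f_j(zz_j)$ gives
\[
\gamma\max(x,y)\leq\E_{z,j}\,1_Y(z)1_X(zz_j)\leq xy+\frac\gamma2\sqrt{xy}.
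\]
Thus $x\geq\gamma/2$. In other words, $\supp f$ meets at least a proportion $\eta^2/18$ of the cosets of $K$. Intersecting $C_1$ with the code induced from $K$ finishes the proof.
\end{proof}

\begin{remark}\label{rmk:ldpc}
If the code on $K$ is all of $\F_qK$, the resulting code is defined by equations involving at most $D|K|$ coordinates each. Induction and intersection preserve this property.
\end{remark}

The required multiplicities are available even when the group algebra is not semisimple.

\begin{lemma}\label{l:mult}
Suppose $[\Gamma,\Gamma]$ is not a $p$-group. For all $s,D\geq1$, the algebra $\F_q\Gamma^s$ has a left ideal of the form $M^{\oplus D}$ and of codimension at most $D(|\Gamma|-1)^s$.
\end{lemma}

\begin{proof}
If $\F_q\Gamma$ were commutative modulo its radical, then $g-1$ would be nilpotent for every $g\in[\Gamma,\Gamma]$, and $g$ would be a $p$-element. So $\F_q\Gamma$ has a quotient which is a matrix algebra of size at least $2$. Some projective indecomposable module $P$ therefore occurs at least twice in it, say $\F_q\Gamma\cong P^{\oplus2}\oplus P'$.

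The $s$-th tensor power is a direct sum of copies of the $2^s$ tensor products with factors $P$ or $P'$. The dimensions of these $2^s$ modules add up to $(\dim P+\dim P')^s\leq(|\Gamma|-1)^s$. Discard fewer than $D$ copies of each, so that all multiplicities become divisible by $D$.
\end{proof}

\section{Lower bounds for the distance from counting}\label{sec:count}

In this section we construct the codes to which Section \ref{sec:spread} will be applied. Both constructions choose a random left ideal in a sum of matrix algebras, following Bazzi and Mitter \cite{BM}. For dihedral groups, their argument assumes that $q$ has large multiplicative order modulo the order of the rotation subgroup. We avoid this assumption by using the classical fact that a linear recurrence sequence is determined by a short segment \cite{Massey}.

\begin{proposition}\label{prop:dihedral}
Let $n\geq3$ be prime to $q$. The dihedral group $H$ of order $2n$ has a code over $\F_q$ of rate at least $\frac12-\frac1n$ and relative minimum distance at least $48^{-2}$.
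\end{proposition}

\begin{proof}
Write $H=\langle a\rangle\cup\langle a\rangle b$. Let $B$ be the direct factor of $\F_qH$ on which $a$ has its eigenvalues other than $\pm1$, so that $\dim B\geq2(n-2)$. Over $\overline\F_q$, it is a sum of algebras of $2\times2$ matrices, one for each pair of eigenvalues $\{\zeta,\zeta^{-1}\}$. Hence $B\cong\bigoplus_iM_2(\F_{q^{e_i}})$. In each factor choose one of the $q^{e_i}+1$ minimal left ideals, independently and uniformly. Their sum $C$ has the stated rate.

For $f\in B$, let $w(f)$ be the sum of the $e_i$ over the factors in which $f$ is nonzero. Then $\Pr[f\in C]\leq q^{-w(f)}$. By Cayley--Hamilton, $P(a)f=0$ for some monic $P\in\F_q[X]$ of degree $2w(f)$.

Suppose $w(f)=w(f')=w$. Then the periodic sequences $(f-f')(a^j)$ and $(f-f')(a^jb)$ satisfy a nontrivial linear recurrence of order at most $4w$. Such a sequence vanishes if it has $4w$ consecutive zeros. So an element $f$ with $w(f)=w$ is determined by the $8w$ values
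\[
f(a^j),\quad f(a^jb)\qquad(0\leq j<4w).
\]

Put $\delta=48^{-2}$ and suppose $0<\wt(f)\leq\delta$. By averaging, for some translate $a^kf$ at most $8\delta w$ of these values are nonzero. They cannot all vanish, so $w\geq1/(8\delta)=288$. By \eqref{eq:ball}, the elements $f$ in question fall into at most $q^{24\sqrt\delta w}=q^{w/2}$ orbits under $\langle a\rangle$. Since $C$ is a union of orbits, it contains such an element with probability at most $\sum_{w\geq288}q^{-w/2}<1$.
\end{proof}

The groups $\Gamma^n$ have no large dihedral subgroups. The rest of this section proves the following substitute.

\begin{proposition}\label{prop:absorb}
Suppose $\Gamma$ satisfies the hypothesis of Theorem \ref{thm:powers}(c), and let $\epsilon>0$. There is $\delta>0$ such that, for all large $s$, some subgroup $K\leq\Gamma^s$ has the following property. For every finite group $Z$ with $\log|Z|\leq s^3$, the group $K\times Z$ has an $(\epsilon,\delta)$-code.
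\end{proposition}

Here the matrices have unbounded size, so we need a different count of the words of small weight. The second half of the next proof is a contraction argument of Karger's type, as used for codes in \cite{KPS}.

\begin{lemma}\label{l:two-sided}
Let $I$ be a left ideal and $J$ a right ideal of $\F_qK$, with $\dim I+\dim J\leq w$. For $0<\delta\leq1/8$, at most $q^{6\delta^{1/3}w}$ elements of $I+J$ have weight at most $\delta$.
\end{lemma}

\begin{proof}
Put $\mu=\delta^{2/3}$. The support of a subspace will mean the union of the supports of its elements. We first claim that a subspace $V\subseteq I+J$ whose support $A$ has size at most $\mu|K|$ satisfies $\dim V\leq4\sqrt\mu\,w$.

Choose $X\subseteq A$ and a basis $(f_x)_{x\in X}$ of $V$ such that, for $y\in X$, the value $f_x(y)$ is $1$ if $y=x$ and $0$ otherwise. Let $t=\lfloor\mu^{-1/2}\rfloor$, and choose $g_1,\dots,g_t,h_1,\dots,h_t\in K$ independently and uniformly. Order the $t^2$ pairs $(a,b)$. Keep the vector $g_af_xh_b$ if $g_axh_b\notin g_{a'}Ah_{b'}$ for all earlier pairs $(a',b')$.

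The kept vectors are linearly independent: in a relation, take the last pair that occurs and evaluate at the corresponding points $g_axh_b$. Their expected number is at least
\[
\dim V\sum_{j=0}^{t^2-1}(1-j\mu)\geq\frac{t^2}2\dim V.
\]
They all lie in $\sum_bIh_b+\sum_ag_aJ$, which has dimension at most $tw$. So $\dim V\leq2w/t\leq4\sqrt\mu\,w$, as claimed.

Now suppose the support of a subspace has size greater than $\mu|K|$. By averaging, some coordinate in this support vanishes on at least a proportion $1-\delta/\mu$ of the elements of weight at most $\delta$. Setting that coordinate to zero lowers the dimension by one. Starting from $I+J$, we reach a subspace covered by the claim in at most $w$ steps. The number we seek is therefore at most
\[
(1-\delta^{1/3})^{-w}q^{4\delta^{1/3}w}.
\]
Finally, $(1-x)^{-1}\leq4^x\leq q^{2x}$ for $0\leq x\leq1/2$.
\end{proof}

\begin{lemma}\label{l:random-ideal}
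Let $0<\eta\leq1/4$, and let $B=\bigoplus_iB_i$ be a sum of two-sided ideals $B_i\cong M_{d_i}(\F_{q_i})$ of $\Lambda=\F_qK$. Suppose $e_1,\dots,e_t\in\Lambda$ each have at most $t$ nonzero coordinates, and that their sum acts as the identity on $B$. Suppose also that
\[
\dim B_ie_j\leq\eta\dim B_i\quad\text{and}\quad2^{\eta d_i}\geq4t|K|\qquad\text{for all }i,j.
\]
Then $B$ contains a $K$-code $C$ with $\dim C\geq(1-4\eta)\dim B$ and $d(C)\geq\delta:=t^{-1}(\eta/6t)^3$.
\end{lemma}

\begin{proof}
A left ideal of $B_i$ consists of the matrices whose rows lie in a given subspace of $\F_{q_i}^{d_i}$. Define $C$ by choosing independent uniform subspaces of codimension $\lceil3\eta d_i\rceil\leq4\eta d_i$. Let $f\in B$ and put $w=\dim\Lambda f=\dim f\Lambda$. If $f$ has rank $r_i$ in $B_i$, then $q^w=\prod_iq_i^{d_ir_i}$, and so
\[
\Pr[f\in C]\leq q^{-3\eta w}.
\]

Put $J_j=\sum_{l\leq j}fe_l\Lambda$, so that $J_0=0$ and $J_t=f\Lambda$. Write $J_{j-1}=\pi\Lambda$ with $\pi\in B$ idempotent, and put $h=(1-\pi)fe_j$ and $I_j=\Lambda h$. Then $J_j=J_{j-1}\oplus h\Lambda$. It follows that
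\begin{equation}\label{eq:step}
I_j\subseteq Be_j,\qquad fe_j\in I_j+J_{j-1},\qquad\dim I_j+\dim J_{j-1}=\dim J_j\leq w.
\end{equation}
Let $r_{ij}$ be the dimension of the row space of $I_j\cap B_i$. Since $\sum_j\dim I_j=w$, we have $q^w=\prod_{i,j}q_i^{d_ir_{ij}}$.

We count the $f$ with $\wt(f)\leq\delta$ giving a fixed array $(r_{ij})$. The row space of $B_ie_j$ has dimension at most $\eta d_i$. So there are at most $\prod_{i,j}q_i^{\eta d_ir_{ij}}=q^{\eta w}$ choices for $I_1,\dots,I_t$. Given these, we choose $fe_1,\dots,fe_t$ in turn. The earlier choices determine $J_{j-1}$, and $\wt(fe_j)\leq t\delta$. By \eqref{eq:step} and Lemma \ref{l:two-sided}, there are at most $q^{6(t\delta)^{1/3}w}=q^{\eta w/t}$ choices at each step. As $f=\sum_jfe_j$, this leaves at most $q^{2\eta w}$ choices for $f$.

The expected number of nonzero words of weight at most $\delta$ in $C$ is therefore at most
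\[
\sum_{(r_{ij})\neq0}\ \prod_{i,j}q_i^{-\eta d_ir_{ij}}=\prod_i\big(1-q_i^{-\eta d_i}\big)^{-t}-1\leq\frac13,
\]
because $t\sum_iq_i^{-\eta d_i}\leq1/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:absorb}]
We first find $\beta<1$ with the following property. For every $c\geq1$, there is $K(c)\leq\Gamma^c$ whose group algebra has a two-sided ideal $B(c)$ of dimension at least $(1-\beta^c)|K(c)|$ which is a sum of matrix algebras of size at least $2$.

If $\Delta\leq\Gamma$ is nonabelian of order prime to $p$, take $K(c)=\Delta^c$ and $\beta=1/2$. Otherwise, let $x$ have order $p$ and act nontrivially on a subgroup $Q$ of order prime to $p$. Then $x$ moves some conjugacy class of $Q$. Indeed, an invariant class contains a fixed point, and the proper subgroup $C_Q(x)$ cannot meet every class. So $x$ moves some simple factor of $\overline\F_qQ$. Let $\beta|Q|$ be the total dimension of the factors that it preserves.

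Take $K(c)=Q^c\rtimes\langle x\rangle$, with $x$ embedded diagonally. Consider the sum of the primitive central idempotents of $\overline\F_qQ^c$ moved by $x$. It is Galois invariant and central in $\F_qK(c)$, and it generates an ideal $B(c)$ of dimension $(1-\beta^c)|K(c)|$. By Clifford theory, this ideal is a sum of matrix algebras of sizes divisible by $p$.

Now fix $\eta\leq\min(1/4,\epsilon/11)$. Choose positive integers $c_0$ and $a$ with $\sum_{j\geq1}\beta^{c_0+j}\leq\eta$ and $2^{-a}\leq\eta$. For large $s$, put $b=\lfloor\sqrt s\rfloor$ and
\[
K=\prod_{j=1}^bK(c_0+j)\leq\Gamma^s,\qquad B=\bigotimes_{j=1}^bB(c_0+j).
\]
Then $\dim B\geq(1-\eta)|K|$, and $B$ is a sum of matrix algebras $B_i$ of sizes $d_i\geq2^b$.

Let $t=\prod_{j\leq a}|K(c_0+j)|$, which does not depend on $s$. Let $e_1,\dots,e_t$ be the diagonal matrix units of $\bigotimes_{j\leq a}B(c_0+j)$, padded with zeros. The simple factors of this algebra have size at least $2^a$, and the diagonal units in one factor are orthogonal and conjugate. Hence $\dim B_ie_j\leq2^{-a}\dim B_i$. Since $\log|K|=O(s)$, Lemma \ref{l:random-ideal} applies for large $s$. It gives a $(5\eta,\delta')$-code on $K$ with $\delta'$ independent of $s$.

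By (E1), the group $Z$ has a $((2\eta)^2/18)$-expanding list of length $D=O(\eta^{-4}s^3)$. For large $s$ we have $D\leq\eta2^b$. Each $B_i$ is a sum of $d_i$ isomorphic left ideals. Discarding fewer than $D$ of them for each $i$ leaves a left ideal $M^{\oplus D}$ of codimension at most $2\eta|K|$. Proposition \ref{prop:expander}, applied with $2\eta$, now gives an $(11\eta,\ 2\eta^2\delta'/9)$-code on $K\times Z$.
\end{proof}

\section{Upper bound for the distance}\label{sec:upper}

This section proves Theorem \ref{thm:powers}(a). As in \cite{BMSSX}, the words of small weight come from cubes in dense sets. We use the following standard form of Szemer\'edi's cube lemma.

\begin{lemma}\label{l:cube}
Let $V_1,\dots,V_r$ be subgroups of a finite abelian group $V$, and let $S\subseteq V$ have density $\alpha$. Choose $x\in V$ and $v_j\in V_j$ independently and uniformly. With probability at least $\alpha^{2^r}$, all $2^r$ sums $x+\sum_{j\in J}v_j$ lie in $S$.
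\end{lemma}

\begin{proof}
The expected density of $S\cap(S-v_1)$ is the mean square of the densities of $S$ on the cosets of $V_1$, so it is at least $\alpha^2$. Apply induction to this set, and use Jensen's inequality.
\end{proof}

\begin{lemma}\label{l:invariants}
Let $N$ be a normal $p$-subgroup of $G$, and let $C$ be a $G$-code. The $N$-fixed words form a $G/N$-code $C^N$ with $R(C^N)\geq R(C)$ and $d(C^N)\geq d(C)$.
\end{lemma}

\begin{proof}
An operator $g$ with $g^p=1$ satisfies $(g-1)^p=0$, so its fixed space has at least $1/p$ of the total dimension. Using a composition series of $N$, we get $\dim C^N\geq\dim C/|N|$. A function constant on the cosets of $N$ has the same weight on $G$ and on $G/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:powers}(a)]
By Lemma \ref{l:invariants}, we may assume that $\Gamma$ is either a nontrivial abelian group of order prime to $p$, or $\Z/p$. Let $C$ be a $\Gamma^n$-code of rate at least $R$. We will use that $r$ random vectors in $\F_\ell^n$ are dependent with probability at most $\ell^{r-n}$.

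In the first case we extend scalars, which changes neither rate nor distance. Then $C$ is spanned by a set of characters of density at least $R$. Let $\ell$ be a prime dividing $|\Gamma|$, and let all the $V_j$ be one subgroup $(\Z/\ell)^n$ of the character group. For $r=\lfloor\frac12\log n\rfloor$ and large $n$, we have $R^{2^r}>\ell^{r-n}$. By Lemma \ref{l:cube}, the code contains $\chi\prod_{j=1}^r(\chi_j-1)$ for some character $\chi$ and some independent characters $\chi_j$ of order $\ell$. This word has weight $(1-1/\ell)^r$.

Now let $\Gamma=\Z/p$. Put $r=\lfloor c'\log n\rfloor$ for a small constant $c'>0$, and put $m=5r$. We write functions $\F_p^m\to\F_q$ as polynomials of degree less than $p$ in each variable. For a linear surjection $\phi\colon\F_p^n\to\F_p^m$, the space $\{F\mid F\circ\phi\in C\}$ is translation invariant. It has dimension at least $Rp^m$ by Lemma \ref{l:invariants}. For large $n$ this exceeds $17^r\geq\binom{m+r}r$, so the space contains a polynomial of degree at least $r$. Taking a difference in a variable which occurs in a term of top degree lowers the degree by exactly one. The space therefore contains a polynomial of degree exactly $r$.

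At least half of all linear maps $\phi$ are surjective. So there is one polynomial $F$ of degree $r$ for which
\[
S=\{\phi\in\operatorname{Hom}(\F_p^n,\F_p^m)\mid F\circ\phi\in C\}
\]
has density $\alpha\geq\frac12q^{-p^m}$. Let $X_{i_1}\cdots X_{i_r}=\prod_iX_i^{a_i}$ be a monomial of $F$, with coefficient $b\neq0$. Let $V_j$ consist of the linear maps whose coordinates vanish except possibly the $i_j$-th.

If $c'$ is small, then $\alpha^{2^r}>p^{r-n}$ for large $n$. Lemma \ref{l:cube} then gives a cube in $S$ whose directions $v_j\in V_j$ are given by independent linear forms $\lambda_j$. The alternating sum of $F\circ\phi$ over this cube is an $r$-fold difference of $F$, and equals
\[
\pm\, b\Big(\prod_ia_i!\Big)\lambda_1\cdots\lambda_r.
\]
Since every $a_i<p$, this is a word of $C$ of weight $(1-1/p)^r$. In both cases the weight found is at most $n^{-c}$ for some $c>0$.
\end{proof}

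\section{Proof of the main theorems}\label{sec:proofs}

We need three results on the irreducible complex characters of finite groups of Lie type.
\begin{enumerate}
\item[(C1)] (Larsen--Tiep \cite{LT}.) There is an absolute constant $c_0\in(0,1]$ such that, if $G$ is quasisimple of Lie type, then $|\chi(g)|\leq\chi(1)^{1-c_0\log|g^G|/\log|G|}$ for all $\chi$ and $g$.
\item[(C2)] (Liebeck--Shalev \cite{LS}.) If $G$ is quasisimple of Lie type and of sufficiently large rank, then $\sum_\chi\chi(1)^{-2}\leq2$.
\item[(C3)] (Gluck \cite{Gluck}.) For each $\ell_0$ there is $c>0$ such that, if $G$ is a sufficiently large simple group of Lie type of rank at most $\ell_0$, then $|\chi(g)|\leq|G|^{-c}\chi(1)$ for all $\chi\neq1$ and $g\neq1$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:large-rank}]
We may assume $R>0$. Put $t=\lceil360/c_0\rceil$ and $\eta=(1-R)/(3t)$. Let $D_0$ be the bound in (E2) for $\lambda=\eta^2/18$, and choose $s$ with $D_0(59/60)^s\leq\eta$. Let $k=5s$ and $K=A_5^s\leq A_k$.

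Since $A_5$ is perfect, Lemma \ref{l:mult} applies to it in every characteristic. Let $Z$ be any of the groups in (E2). By Proposition \ref{prop:expander}, the group $K\times Z$ has a $(3\eta,\eta^2/(18|K|))$-code, defined by equations in at most $D_0|K|$ coordinates. These constants depend only on $R$. By Lemma \ref{l:glue} and Remark \ref{rmk:ldpc}, it suffices to find at most $t$ subgroups of $G$ of this form for which $\kappa(\nu)$ is bounded.

For $G=A_n$ with $n$ large, choose two disjoint sets of $k$ points. For each of them, let $K$ act on that set and let $A_{n-k}$ act on its complement. The resulting subgroups $H_1,H_2$ satisfy
\[
\frac{|H_1H_2|}{|G|}\geq\frac{|A_{n-k}|^2}{|A_{n-2k}|\,|A_n|}=\prod_{i=0}^{k-1}\frac{n-k-i}{n-i}\geq\frac12.
\]
This settles $A_n$. Inducing to $S_n$ preserves the rate and halves the relative distance.

Now let $G$ be of Lie type and of large rank $\ell$. Then $G$ is a central quotient of one of
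\[
\SL_{\ell+1}(r),\quad\mathrm{SU}_{\ell+1}(r),\quad\mathrm{Sp}_{2\ell}(r),\quad\mathrm{Spin}_{2\ell+1}(r),\quad\mathrm{Spin}^\pm_{2\ell}(r).
\]
Each of these has order at most $r^{3\ell^2}$, and contains $\SL_{\lfloor\ell/2\rfloor}(r)$ inside a Levi subgroup. Let $N$ be the least multiple of $3$ with $N\geq\ell/3$, and let $Z=\SL_N(r)$. For large $\ell$ we have $k+N<\lfloor\ell/2\rfloor$. Using permutation matrices for $K$, embed $H=K\times Z$ block diagonally in $\SL_{\lfloor\ell/2\rfloor}(r)$. It contains no nontrivial scalar, so it embeds in $G$.

For large $\ell$ we have $|Z|\geq r^{N^2-2}\geq|G|^{1/30}$. The group $\GL_N(r)$ has at most $r^N$ conjugacy classes, so $Z$ has at most $r^{N+1}\leq|Z|^{1/3}$. Thus all but a proportion $|Z|^{-1/3}$ of the $z\in Z$ satisfy $|z^G|\geq|z^Z|\geq|G|^{1/90}$. Let $m_\chi$ be the dimension of the space of $H$-fixed vectors in a representation with character $\chi$. By (C1),
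\[
\frac{m_\chi}{\chi(1)}\leq\E_{z\in Z}\frac{|\chi(z)|}{\chi(1)}\leq|G|^{-1/90}+\chi(1)^{-c_0/90}\leq2\chi(1)^{-c_0/90}.
\]

Take $t$ independent random conjugates of $H$. In an irreducible unitary representation, let $\Pi_1,\dots,\Pi_t$ be the orthogonal projections onto their fixed vectors. Schur's lemma shows that $\E\,\Pi_j$ is the scalar $m_\chi/\chi(1)$. Plancherel's formula and (C2) now give
\[
\E\,\kappa(\nu)=\sum_\chi\chi(1)\,\E\|\Pi_1\cdots\Pi_t\|_{\mathrm{HS}}^2=\sum_\chi\chi(1)^2\Big(\frac{m_\chi}{\chi(1)}\Big)^t\leq2^t\sum_\chi\chi(1)^{-2}\leq2^{t+1}.
\]
So some choice of conjugates has $\kappa(\nu)\leq2^{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
Apply Theorem \ref{thm:large-rank} with $R=1/2$. By the classification of finite simple groups, it remains to treat simple groups $G$ of Lie type of rank less than $\ell_0$, with large field parameter $r$. For these, $|G|\leq r^{O(1)}$. We use standard facts about their subgroups; see \cite{Wilson}.

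If $G$ is the Suzuki group $\mathrm{Sz}(r)$, let $L=G$. Otherwise, $G$ has a subgroup $L$ isomorphic to $\SL_2(r)$ or $\PSL_2(r)$. Let $z\leq2$ be the order of the centre of $L$, and let $\overline L$ be the quotient by the centre. Then $\overline L$ has dihedral subgroups of order $2n$ for two coprime values of $n$. These are $(r\pm1)/\gcd(2,r-1)$ for $\PSL_2(r)$, and $r-1$ and $r+\sqrt{2r}+1$ for $\mathrm{Sz}(r)$. Choose one of the two which is prime to $q$.

Let $H\leq L$ be the preimage of this dihedral group, and let $K\leq L$ be the preimage of a subgroup of order $4$. Pulling back the code of Proposition \ref{prop:dihedral} gives an $H$-code $C$ with
\[
R(C)\geq\frac1z\Big(\frac12-\frac1n\Big)\qquad\text{and}\qquad d(C)\geq48^{-2}.
\]
We have $|H|\geq r-1$. Together with (C3), this shows that for large $r$ the hypothesis of Proposition \ref{prop:check} holds with $m$ an absolute constant. Since $|K|=4z\leq8$, we obtain a $G$-code whose relative distance is at least an absolute positive constant. For $n\geq20$, its rate is at least
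\[
\frac1z\Big(\frac12-\frac1n-\frac14\Big)\geq\frac1{10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:powers}]
Part (a) was proved in Section \ref{sec:upper}.

For (c), write $\Gamma^n=G_1\times G_2$ with $G_1=\Gamma^s$ and $s=\lfloor n/2\rfloor$. Apply Proposition \ref{prop:absorb} with $\epsilon=(1-R)/2$. For large $n$, it gives subgroups $K_j\leq G_j$ such that $K_1\times G_2$ and $G_1\times K_2$ have $(\epsilon,\delta)$-codes, with $\delta$ independent of $n$. The product of these two subgroups is $\Gamma^n$. Lemma \ref{l:glue} therefore gives $d_n\geq\delta^4$.

For (b), put $L=2\log^*n$, $\eta=(1-R)/(3L)$, and $\beta=1-1/|\Gamma|$. Let $s_0=\lceil c_1\log(1/\eta)\rceil$, where $c_1$ is large in terms of $\Gamma$. Suppose $s_0\leq s\leq s'\leq\beta^{-s/2}$. By (E1), the group $\Gamma^{s'-s}$ has an $(\eta^2/18)$-expanding list of length $D=O_\Gamma(\eta^{-4}s')$, and our choice of $s_0$ gives $D\beta^s\leq\eta$. Lemma \ref{l:mult} and Proposition \ref{prop:expander} then turn an $(\epsilon,\delta)$-code on $\Gamma^s$ into an $(\epsilon+3\eta,\eta^2\delta/18)$-code on $\Gamma^{s'}$.

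Start with the whole group algebra of $\Gamma^{s_0}$. Two steps of the map $s\mapsto\lfloor\beta^{-s/2}\rfloor$ take $s$ beyond $2^s$, so we can reach $n$ in at most $L$ steps. The final code has rate at least $R$, and
\[
d_n\geq|\Gamma|^{-s_0}(\eta^2/18)^L\geq(\log^*n)^{-c\log^*n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:semisimple}]
Let $\ell$ be the rank of $\mathbf G$, and put $G=\mathbf G(\F_q)$. Then $|G|\leq q^{4\ell^2}$, so we may assume that $\ell$ is large. The group $\Gamma=\SL_2(q)$ satisfies the hypothesis of Theorem \ref{thm:powers}(c). Indeed, it contains the quaternion group of order $8$ if $p$ is odd, and it contains $S_3$ if $p=2$.

The group $\mathbf G$ is the direct product of its almost simple factors. Consider a product of some of these factors having rank at least $\ell/3$. Its Dynkin diagram is a forest, so it has $s:=\lceil\ell/6\rceil$ pairwise nonadjacent vertices. By simple connectedness, the corresponding rank one subgroups generate a copy of $\Gamma^s$. Since $\log|G|\leq s^3$ for large $\ell$, we may use Proposition \ref{prop:absorb} with $\epsilon=(1-R)/2$ and with $Z$ any subgroup of $G$.

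If every factor has rank less than $\ell/3$, group the factors so that $G=G_1\times G_2$ with both parts of rank at least $\ell/3$. We conclude as in the proof of Theorem \ref{thm:powers}(c).

Otherwise, write $G=G_1\times G_2$, where $G_1$ comes from a single factor of rank at least $\ell/3$. Then $G_1$ is quasisimple of large rank, and it has an $(\epsilon,\delta)$-code by Theorem \ref{thm:large-rank}. By Proposition \ref{prop:absorb}, so does $K\times G_2$ for some $K\leq G_1$. Here $\delta>0$ depends only on $q$ and $R$. The product of these two subgroups is $G$, and Lemma \ref{l:glue} completes the proof.
\end{proof}

\end{document}
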